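# Skyline Verification with Noisy Comparisons

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask whether a skyline is cheaper to check than to compute when items can only be accessed through noisy comparisons. We answer by determining the complexity of verification for all values of the parameters. Checking a candidate skyline of $k$ items, among $n$ items in $d$ dimensions and with error probability $\delta$, takes

$$\Theta\Big(dk\log k+dn\log\frac{k/d+\log k}{\delta}\Big)$$

comparisons. In particular, when criteria are numerous and the skyline is small, checking costs $\Theta(\log\log k)$ comparisons per coordinate, whereas computing costs $\Omega(\log k)$. The upper bound rests on a new dominance test, which uses a lottery over the candidates to decide which comparisons deserve to be repeated. We also show that merely checking that the candidates do not dominate each other costs as much as sorting them along every dimension without noise.

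## 1. INTRODUCTION

The skyline of a set of items consists of those that no other item matches or beats on every criterion. When the criteria are matters of judgment, the skyline must be obtained by asking people to compare items, and their answers are sometimes wrong. Often, however, a candidate answer is already at hand. A travel site may hold last season's list of undominated hotels, or a list predicted from reviews, and only wish to know whether that list is right. Does the candidate save any questions?

Groz and Milo [6] introduced skyline queries in the *noisy comparison model*, and studied verification as a step toward computation. They showed that a candidate can be checked with $O(dnk\log\frac1\delta)$ or $O(dn\log\frac{dk}{\delta})$ comparisons, proved a lower bound of $\Omega(n\log k+dn\log\frac1\delta)$, and noted the remaining gap. Groz, Mallmann-Trenn, Mathieu and Verdugo [5] later *computed* the skyline with $O(dn\log\frac{dk}{\delta})$ comparisons. These results suggest that a candidate is of no help, and to our knowledge the possibility of a separation has not been examined. We show that a candidate can reduce the cost per coordinate exponentially.

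**Contributions.** Our bounds depend on:

- the number of items $n$,
- the number of criteria $d\ge2$,
- the size of the candidate $k$, with $2\le k\le n$,
- the tolerated error probability $\delta\le1/3$.

Logarithms are in base 2, and throughout we write

$$\kappa=k/d+\log k .$$

THEOREM 1. *The oracle complexity of skyline verification is $\Theta\big(dk\log k+dn\log(\kappa/\delta)\big)$.*

COROLLARY 1. *Fix $\delta$ and let $k\to\infty$. Verification takes $o(dn\log k)$ comparisons if and only if $k=o(n)$ and $d\ge k^{1-o(1)}$. Throughout that range, computing a skyline of at most $k$ items takes $\Omega(dn\log k)$ comparisons.*

For instance, when $d\ge k$, $n\ge k\log k$ and $\delta$ is constant, we obtain:

| Task | Comparisons |
|---|---|
| checking, without noise | $\Theta(dn)$ |
| checking, with noise | $\Theta(dn\log\log k)$ |
| computing, with noise | $\Omega(dn\log k)$ |

For $d=k$, the middle entry was only known to lie between $\Omega(dn)$ and $O(dn\log k)$. In contrast, when $d\le k^{1-\Omega(1)}$, Theorem 1 shows that one may as well recompute the skyline with the algorithm of [5].

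Our main tool decides whether an item is dominated by one of $k$ presorted items with $O(d\log(\kappa/\delta))$ comparisons. The corresponding procedure in [6] locates the item in every dimension, at a cost of $O(d\log(dk/\delta))$.

**Organization.** Section 2 presents the model and the known results that we use. Section 3 develops the dominance test, and Section 4 derives the verification algorithm. Section 5 proves the lower bounds and Corollary 1, with one proof deferred to the Appendix. Section 6 discusses related work.

## 2. TECHNICAL PRELIMINARIES

### 2.1 Model and notations

A set $S$ of items is fully ordered, possibly with ties, by each of $d$ unknown relations $\le_1,\dots,\le_d$. No two items are tied in all dimensions. We write $v\preceq w$ if $v\le_i w$ for all $i$, and $v\preceq C$ if $v\preceq w$ for some $w\in C$. The skyline $\mathrm{Sky}(S)$ is the set of maximal items for $\preceq$.

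**Noisy comparisons.** A comparison asks whether $v\le_i w$. Each answer is wrong with probability $1/3$, independently of all others. In the *noisy boolean model*, a query returns one input bit with the same noise. The *tolerance* of a procedure is the error probability allowed for its output.

> **Skyline verification problem**
> Input: a set $S$ of at most $n$ items, a set $C\subseteq S$ of at most $k$ items, a tolerance $\delta$.
> Objective: decide whether $C=\mathrm{Sky}(S)$.

We have $C=\mathrm{Sky}(S)$ exactly when $C$ is an antichain for $\preceq$ and $v\preceq C$ for every $v\in S\setminus C$.

**Complexity measure.** The *oracle complexity* is the worst-case number of comparisons of the best randomized algorithm. All hidden constants are absolute.

### 2.2 Computing with noise

A majority vote over $O(\log\frac1\varepsilon)$ repetitions answers one comparison with tolerance $\varepsilon\le1/3$. We also use the following results.

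LEMMA 1 ([4]). *With tolerance $\varepsilon\le 1/3$, the OR of $N$ noisy bits has complexity $\Theta(N\log\frac1\varepsilon)$. Sorting $N$ items takes $O(N\log\frac N\varepsilon)$ comparisons, and binary search in a sorted list of $N$ items takes $O(\log\frac N\varepsilon)$.*

To sort in the presence of ties, we first break them by item name and then compare consecutive items by majority vote. This recovers the order together with its ties, within the same bound.

LEMMA 2 ([13]; see [6, Lemma 2]). *Let $\varepsilon\le1/12$. Suppose that each of $N$ bits can be tested with error probability at most $\varepsilon$, independently at each call. Then their OR, and hence also their AND, can be computed with tolerance $\varepsilon$ in $O(N)$ calls.*

## 3. DOMINANCE TESTS

We fix an item $v\notin C$ and wish to decide whether $v\preceq C$. A candidate $w\in C$ is *good* if $v\preceq w$, and *bad* otherwise. The bad candidates form the union of the sets

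$$K_i=\{w\in C\mid w<_i v\}.$$

For each dimension $i$ we are given a list $\pi_i$ of the candidates. Dimension $i$ is *sound* if $\pi_i$ is nondecreasing for $\le_i$, in which case $K_i$ is a prefix of $\pi_i$. When $d$ is very large, we cannot afford to make all dimensions sound. We therefore call the lists *adequate for $v$* if every bad candidate belongs to $K_i$ for some sound $i$. The algorithm does not know which dimensions are sound.

THEOREM 2. *Suppose that the lists are adequate for $v$, and that all dimensions are sound if $d<k^2$. Then $v\preceq C$ can be decided with tolerance $\varepsilon\le1/3$ using $O(d\log(\kappa/\varepsilon))$ comparisons.*

Without noise, $d+k$ comparisons suffice: in each dimension, discard the first remaining candidate as long as it is below $v$. With noise, this scan may overlook a dimension, or discard a good candidate. We can prevent wrong discards by confirming each of them, provided there are only $O(d/\log d)$ candidates. Section 3.2 treats that case, using the distribution constructed in Section 3.1. Section 3.3 reduces the general case to it.

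### 3.1 A lottery over the candidates

We need a distribution under which every candidate has, on average over the lists, substantial mass at or before its position. The proof follows the minimax argument for stable lotteries in voting theory [3, 9, 1].

LEMMA 3. *Consider $d$ lists of a nonempty set $L_0$ of at most $m$ items. Let $P_i(w)$ consist of $w$ and the items before it in list $i$, and let $\Lambda=2(1+\ln 2m)$. There is a probability distribution $\mu$ on $L_0$ such that, for every $w\in L_0$,*

$$\mu(w)\ge\frac1{2m}\qquad\text{and}\qquad\sum_{i=1}^d\frac1{\mu(P_i(w))}\le d\Lambda .$$

PROOF. Let $\mu$ range over the distributions with all masses at least $1/(2m)$, and let $\sigma$ range over all distributions on $L_0$. Both sets are compact and convex. The function

$$F(\mu,\sigma)=\sum_w\sigma(w)\sum_i\frac1{\mu(P_i(w))}$$

is continuous, convex in $\mu$ and linear in $\sigma$. By the minimax theorem, it suffices to find for each $\sigma$ some $\mu$ with $F(\mu,\sigma)\le d\Lambda$.

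Let $\mu$ be the average of $\sigma$ and the uniform distribution, so that $\sigma\le2\mu$. If $q_1<\dots<q_{|L_0|}=1$ are the masses of the nonempty prefixes of list $i$, then

$$\sum_w\frac{\mu(w)}{\mu(P_i(w))}=1+\sum_{j\ge2}\frac{q_j-q_{j-1}}{q_j}\le1+\ln\frac1{q_1}\le1+\ln 2m .$$

Summing over $i$ gives the claim. □

### 3.2 Testing against few candidates

PROPOSITION 1. *Let $D\subseteq C$ have at most $m$ items, where $m\ge2$. Given adequate lists, $v\preceq D$ can be decided with tolerance $\varepsilon\le1/3$ using*

$$O\Big(d\log\frac{\log m}{\varepsilon}+m\log\frac{dm}{\varepsilon}\Big)$$

*comparisons.*

The algorithm maintains a set $L\subseteq D$ of *live* candidates, and returns false if $L$ ever becomes empty. Its basic operation is a *probe*, which starts with a classical sequential test. The integer $h$ is fixed below.

**Algorithm 1: Probe$(i)$**

1. Let $w$ be the first live item of $\pi_i$. Ask repeatedly whether $w<_i v$, counting $+1$ for yes and $-1$ for no, until the count reaches $-1$ or $h$. If it reaches $-1$, return.
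2. While a majority vote with tolerance $2^{-h}$ reports that the first live item of $\pi_i$ is $<_i v$, delete that item from $L$.

A *fault* occurs when a vote errs, or when the count reaches $h$ although $w<_i v$ is false. By the gambler's ruin formula, the count reaches $h$ on a false statement with probability at most $2^{-h}$. It reaches $-1$ on a true statement with probability at most $1/2$. Probes therefore have two properties.

* **(P1)** No good candidate is deleted before the first fault.
* **(P2)** Suppose that $i$ is sound and $K_i\cap L\neq\emptyset$. Whatever the past, with probability at least $1/2$, Probe$(i)$ either faults or deletes all of $K_i\cap L$.

It remains to decide how often each dimension is probed. Given the distribution $\mu$ of Lemma 3, define the *score* of dimension $i$ on a nonempty set $L\subseteq L_0$ as

$$s_i(L)=\frac1{\mu(L)}\sum_{w\in L}\frac{\mu(w)}{\mu(P_i(w))}\ \ge 1 .$$

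The score bounds the factor by which any prefix of $\pi_i$ has increased its share of the live mass. An overlooked set $K_i$ can only become a serious threat by increasing its share, so we probe a dimension again whenever its score doubles. Let $\lambda=\log(m/\varepsilon)$.

**Algorithm 2: Dominated$(v,D,\varepsilon)$**

1. Set $L\leftarrow D$ and probe every dimension once.
2. Set $L_0\leftarrow L$. Obtain $\mu$ from Lemma 3 for the lists restricted to $L_0$. Set $t_i\leftarrow0$ for all $i$.
3. While some $i$ satisfies $2^{t_i}<(\lambda/\varepsilon)\,s_i(L)$, run Probe$(i)$ and increment $t_i$.
4. Draw $w$ from $\mu$ conditioned on $L$. Test $v\preceq w$ with tolerance $\varepsilon$ by Lemma 1, and return the result.

LEMMA 4. *Whatever the answers, Algorithm 2 makes at most*

$$T=2d+d\log\frac{2\lambda\Lambda\log 4m}{\varepsilon}=O\Big(d\log\frac{\log m}{\varepsilon}\Big)$$

*probes.*

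PROOF. By Lemma 3, $\sum_i s_i(L)\le d\Lambda$ for every nonempty $L\subseteq L_0$. The nonempty live sets met in line 3 form a decreasing sequence, with masses in $[1/(2m),1]$. Group them into at most $\log 4m$ epochs according to the value of $\lfloor\log(1/\mu(L))\rfloor$.

If $L'$ is the first set in the epoch of $L$, then $L\subseteq L'$ and $\mu(L)>\mu(L')/2$. Hence $s_i(L)\le2s_i(L')$. Writing $s_i^*$ for the largest score that dimension $i$ ever has, we get

$$\sum_i s_i^*\le2d\Lambda\log4m .$$

The final value of $t_i$ is at most $1+\log(\lambda s_i^*/\varepsilon)$. We sum over $i$ using the concavity of the logarithm, and add the $d$ probes of line 1. □

We set $h=\lceil\log((T+2m)/\varepsilon)\rceil=O(\log(dm/\varepsilon))$.

LEMMA 5. *With adequate lists, Algorithm 2 errs with probability at most $4\varepsilon$.*

PROOF. If $D$ has no good item, only the test in line 4 can cause an error. Assume that $D$ has a good item.

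*Faults are unlikely.* Before the first fault, every probe that reaches its line 2 deletes at least one item. Thus at most $2m$ votes are taken up to and including the first fault. A fault therefore occurs with probability at most $(T+2m)2^{-h}\le\varepsilon$.

*Survivors of line 1 have few witnesses.* Let $\nu(w)$ be the number of sound dimensions $i$ with $w\in K_i$. By (P2), the probability that line 1 has no fault and leaves $w$ live is at most $2^{-\nu(w)}$. The probability that it has no fault and leaves live some $w$ with $\nu(w)>\lambda$ is thus at most $m2^{-\lambda}=\varepsilon$.

We now condition on an execution of line 1 with no fault and no such survivor. This fixes $L_0$ and $\mu$, and

$$\sum_{i\text{ sound}}\mu(K_i)=\sum_{w\in L_0}\mu(w)\nu(w)\le\lambda. \tag{1}$$

*The item drawn is good.* For sound $i$, let $Z_i=2^{t_i}$ as long as no fault has occurred and $K_i\cap L\ne\emptyset$, and let $Z_i=0$ otherwise. Probing another dimension cannot increase $Z_i$. By (P2), probing dimension $i$ sets $Z_i$ to zero with probability at least $1/2$, and otherwise doubles it. So $Z_i$ is a supermartingale. The number of probes is bounded, hence $\mathbb E[Z_i]\le1$ at the end of line 3.

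Suppose that line 3 ends without a fault. By (P1), $L$ is nonempty. For sound $i$ and $w\in K_i\cap L$ we have $P_i(w)\subseteq K_i$. Together with the stopping condition, this gives

$$\frac{\mu(K_i\cap L)}{\mu(L)}\le\mu(K_i)\,s_i(L)\le\frac\varepsilon\lambda\,\mu(K_i)\,2^{t_i}.$$

The left side vanishes when $K_i\cap L=\emptyset$, so we may replace $2^{t_i}$ by $Z_i$ in the resulting bound. By adequacy and (1), the probability that no fault occurs and line 4 draws a bad item is at most

$$\frac\varepsilon\lambda\sum_{i\text{ sound}}\mu(K_i)\,\mathbb E[Z_i]\le\varepsilon .$$

The final test contributes a fourth $\varepsilon$. □

PROOF OF PROPOSITION 1. We abort Algorithm 2, returning false, if it attempts more than $2m$ votes or if its sequential tests together attempt more than

$$N=\big\lceil 6(T+(m+1)h)+72\ln(1/\varepsilon)\big\rceil$$

comparisons. The total cost is then $O(T+mh+d\log\frac1\varepsilon)$, as required.

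Without a fault, the limit on votes is never exceeded. For the other limit, consider the number of correct answers minus the number of wrong answers in the sequential tests. A test ending at $-1$ contributes at most $1$. Before the first fault, at most $m$ tests end at $h$. Each of these, and the test in progress, contributes at most $h$. The difference thus stays at most $T+(m+1)h<N/6$.

Over $N$ independent answers, this difference has expectation $N/3$. By Hoeffding's inequality it is below $N/6$ with probability at most $e^{-N/72}\le\varepsilon$. Aborting therefore adds at most $\varepsilon$ to the bound of Lemma 5. We conclude by running the algorithm with $\varepsilon/5$. □

### 3.3 Shortlisting the candidates

We next reduce the number of candidates, using deletions too cheap to be fully reliable. To protect good candidates, we record the risk $e(w)$ to which each candidate has been exposed, and set it aside once this risk is large. Let

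$$R=\lceil k/d\rceil,\qquad E=R\log d,\qquad m_0=\lceil d/\log d\rceil,\qquad\eta=\varepsilon/(4E).$$

**Algorithm 3: Shortlist$(v,C,\varepsilon)$**

1. Set $L\leftarrow C$, $D\leftarrow\emptyset$, and $e(w)\leftarrow0$ for all $w$.
2. For $i=1,\dots,d$, starting each time from $j=0$:
   - (a) Let the window $W$ be the first $2^jR$ items of $L$ in $\pi_i$, or all of $L$ if it has fewer.
   - (b) Find the prefix $W\cap K_i$ by binary search with tolerance $2^{-j}\eta$. Delete the reported prefix from $L$.
   - (c) If $2^jR$ items were deleted, increment $j$ and go to (a).
   - (d) Add $2^{-j}$ to $e(w)$ for each $w\in W\cap L$. Move all items with $e(w)\ge E$ from $L$ to $D$.
3. Return $D$ together with any $m_0$ items of $L$, or all of $L$ if it has fewer.

LEMMA 6. *Suppose that all dimensions are sound and $\varepsilon\le1/3$. Algorithm 3 makes $O\big(d\log\frac{R\log d}{\varepsilon}\big)$ comparisons and returns at most $2m_0$ items. If $C$ has a good item, then so does the output, with probability at least $1-\varepsilon$.*

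PROOF. A search with index $j\ge1$ directly follows the deletion of $2^{j-1}R$ items. The sum of $2^j$ over all searches is therefore at most $d+2k/R\le3d$. A search with index $j$ costs $O(\log(4^jR/\eta))=O(2^j\log(R/\eta))$, which gives the bound on comparisons.

Each dimension adds at most $R$ to $\sum_w e(w)$. Hence $|D|\le dR/E\le m_0$.

Fix a good item $w^*$. Every search whose window contains $w^*$ either deletes it or is followed by adding $2^{-j}$ to $e(w^*)$. So the sum of $2^{-j}$ over these searches is always at most $E+1$. Given the past, such a search deletes $w^*$ with probability at most $2^{-j}\eta$. Thus $w^*$ is deleted with probability at most $\eta(E+1)\le\varepsilon/2$.

A bad item belongs to some $K_i$. It can remain in $L$ only if a search in dimension $i$ errs, which has probability at most $2\eta$. By Markov's inequality, the final $L$ contains $m_0$ or more bad items with probability at most $2\eta k/m_0\le2\eta E=\varepsilon/2$.

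Suppose that neither event occurs. Then either $w^*$ is returned, or line 3 picks $m_0$ items of $L$, which cannot all be bad. □

PROOF OF THEOREM 2. If $d<k^2$, we apply Algorithm 3 with tolerance $\varepsilon/2$. Since $R\log d\le2\kappa^2$, this costs $O(d\log(\kappa/\varepsilon))$. If $d\ge k^2$, we keep all of $C$, which has at most $\sqrt d$ items.

In both cases at most $m$ candidates remain, where $2\le m\le k$ and $m=O(d/\log d)$. Proposition 1 with tolerance $\varepsilon/2$ then costs $O(d\log\frac{\log k}{\varepsilon})$. □

REMARK 1. *Theorem 2 also applies to DNF formulas. Use one dimension per literal. Give $v$ the value 1 where the literal is false and 0 elsewhere, and give each term the value 0 on its literals and 1 elsewhere. A term is then satisfied exactly when it dominates $v$. Thus a DNF with $2\le k\le N$ terms on $N$ variables can be evaluated with $O(N\log\frac{\log k}{\varepsilon})$ noisy queries, whatever the width of its terms.*

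## 4. VERIFYING A SKYLINE

Sorting $C$ correctly in all dimensions would introduce a factor $\log d$. Instead we allow up to $b=\lfloor d/k^2\rfloor$ dimensions to be sorted wrongly.

**Algorithm 4: Verify$(S,C,\delta)$**

1. Sort $C$ in each dimension with tolerance $\eta=\delta/(8nk^2)$.
2. For each ordered pair $(u,w)$ of distinct candidates, let $I$ be the set of dimensions whose reported order has $u>_i w$. If $|I|\le b$, evaluate $\bigvee_{i\in I}(u>_i w)$ with tolerance $\delta/(4k^2)$, and return false if the result is false.
3. Return $\bigwedge_{v\in S\setminus C}(v\preceq C)$, computed by Lemma 2 from the test of Theorem 2 with $\varepsilon=\delta/4$.

THEOREM 3. *Algorithm 4 verifies a skyline with tolerance $\delta$, using $O(dk\log k+dn\log(\kappa/\delta))$ comparisons.*

PROOF. For every $(u,w)\in S\times C$ with $u\not\preceq w$, fix in advance a *witness* dimension in which $u>_i w$. Call line 1 *successful* if it sorts all witness dimensions correctly and sorts at most $b$ dimensions wrongly.

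The first condition fails with probability at most $nk\eta\le\delta/8$. By Markov's inequality, the second fails with probability at most $\eta d/(b+1)\le\eta k^2\le\delta/8$. Fix a successful outcome.

In line 2, if $u\not\preceq w$, then $I$ contains the witness and the disjunction is true. If $u\preceq w$, then every dimension of $I$ is sorted wrongly, so $|I|\le b$ and the disjunction is false. Line 2 thus decides whether $C$ is an antichain, with error probability at most $\delta/4$.

The lists are adequate for every $v\in S\setminus C$. If $d<k^2$, then $b=0$ and all dimensions are sound. Theorem 2 therefore applies. Given the lists, its calls are independent, so line 3 errs with probability at most $\delta/4$.

Line 1 costs

$$O\big(dk\log k+dk\log(n/k)+dk\log(1/\delta)\big),$$

and $k\log(n/k)\le n$. Line 2 costs $O(k^2b\log(k/\delta))=O(d\log(k/\delta))$. Line 3 costs $O(dn\log(\kappa/\delta))$. □

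## 5. LOWER BOUNDS

We show that each term in Theorem 3 is necessary. For the bounds that do not involve $\delta$, we assume error probability at most $0.01$. This is obtained by taking the majority of a constant number of runs.

### 5.1 From comparisons to masked bits

LEMMA 7. *Consider instances indexed by bit strings, in which each coordinate of each item depends on at most one fixed bit. A noisy comparison can be simulated exactly with $O(1)$ noisy bit queries.*

PROOF. The comparison depends on two bits. Let $r\in\{1/3,2/3\}^4$ list the required probabilities of answering yes, for the four values of this pair. Estimate the pair by majority votes, correctly with probability at least $0.95$. Let $M_{ab}$ be the known probability of obtaining estimate $b$ when the pair is $a$.

Since $\|M-\mathrm{Id}\|_\infty\le0.1$, the vector $q=M^{-1}r$ satisfies $\|q-r\|_\infty\le1/9$. Its entries thus lie in $[0,1]$. On estimate $b$, answer yes with probability $q_b$. □

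As a first application we recall the reduction of [6]. Take $C=\{(0,\dots,0,n)\}$ and the further items

$$(x_{v,1},\dots,x_{v,d-1},v),\qquad 1\le v<n. \tag{2}$$

Then $C$ is the skyline exactly when all bits are zero. By Lemma 1, verification needs $\Omega(dn\log\frac1\delta)$ comparisons.

For the next bounds we use a form of the phase method of Feige et al. [4] and Gu, Li and Xu [7, 8]. We identify a bit string with its set of ones. In the *$t$-masked model*, where $t\ge1$ is an integer, each one of the input is independently *masked* with probability $2^{-t}$. The algorithm is given the positions of the unmasked ones for free, and then makes exact queries.

LEMMA 8. *An algorithm making $Q$ noisy bit queries can be simulated in the $t$-masked model with at most $Q/t$ exact queries.*

PROOF. Let $\mathcal P_0$ and $\mathcal P_1$ be the laws of $t$ noisy answers about a zero and about a one. Pointwise, $\mathcal P_1\ge2^{-t}\mathcal P_0$. Hence $\mathcal P_1=2^{-t}\mathcal P_0+(1-2^{-t})\mathcal P'$ for some distribution $\mathcal P'$.

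Draw the first $t$ answers about a position from $\mathcal P'$ if it is an unmasked one, and from $\mathcal P_0$ otherwise. When a position is queried for the $(t+1)$th time, read it exactly, and generate all later answers from its value. □

The following lemma describes how we use this model. Let $y$ be a random input that determines $B$ disjoint sets of $c$ ones each, called *tokens*. Let $\tau$ be a uniformly random token, and let $x=y\setminus\tau$. Put $\rho=2^{-ct}$.

Mask the ones of $x$ as usual, and let $H$ consist of the masked ones together with $\tau$. The *coupled runs* of an algorithm are its run on $x$ with mask $H\setminus\tau$ and its run on $y$ with mask $H$, using the same coins. They coincide until a position of $\tau$ is queried.

LEMMA 9. *Suppose that $\rho B\ge100$, and that the correct output is one fixed value on every possible $x$ and another on every possible $y$. For any $t$-masked algorithm with error probability at most $0.01$, the coupled runs query a position of $\tau$ with probability at least $0.9$.*

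PROOF. Let $p_y$ be the usual law of the mask of $y$. Given $y$, the pair $(H,\tau)$ has law

$$\Pr(H,\tau\mid y)=p_y(H)\,\frac{\mathbf 1[\tau\subseteq H]}{\rho B}. \tag{3}$$

So $H$ has density $X/(\rho B)$ with respect to $p_y$, where $X$ counts the tokens contained in $H$. Under $p_y$, $X$ is binomial with parameters $B$ and $\rho$. The total variation distance between the two laws is therefore

$$\tfrac12\,\mathbb E\,\big|X/(\rho B)-1\big|\le\tfrac12(\rho B)^{-1/2}\le0.05 .$$

The run on $y$ errs with probability at most $0.06$, and the run on $x$ with probability at most $0.01$. When both are correct their outputs differ, so $\tau$ has been queried. □

### 5.2 Checking that the other items are dominated

PROPOSITION 2. *If $k\ge2d$, verification needs $\Omega(dn\log(k/d))$ comparisons.*

This bound holds even without noise, and is proved in the Appendix. The next one is caused by noise. It rests on the fact that $k$ candidates can express a threshold of order $\log k$.

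PROPOSITION 3. *If $k$ is large enough and $d\ge\sqrt k$, verification needs $\Omega(dn\log\log k)$ comparisons.*

PROOF. Let $s=\lfloor\frac12\log k\rfloor$. Among the first $d-1$ dimensions, form $2s$ disjoint blocks of $a=\lfloor(d-1)/(2s)\rfloor$ dimensions, so that $sa=\Omega(d)$. All items are 0 in the leftover dimensions.

For each choice of $s$ blocks, $C$ has an item equal to 1 on those blocks, to 0 on the others, and to $n$ in dimension $d$. This is an antichain of size $\binom{2s}{s}\le k/2$. Add items $v=1,\dots,n'$, where $n'=\lfloor n/2\rfloor$. Item $v$ has unknown bits in the blocks and the value $v$ in dimension $d$. Then $C$ is the skyline exactly when the ones of each added item meet at most $s$ blocks.

Choose $x$ uniformly among the inputs in which each added item has exactly $s$ ones, lying in distinct blocks. Choose $\tau$ uniformly among the $n'sa$ positions that would give an item a one in a further block, and put $y=x\cup\{\tau\}$. The candidate is right on $x$ and wrong on $y$. Given $y$, the position $\tau$ is uniform among the $s+1$ ones of the exceptional item, which we take as the tokens.

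Apply Lemma 9 with $c=1$, $B=s+1$ and $t=\lfloor\log(B/100)\rfloor=\Omega(\log\log k)$. Given $x$ and the run on $x$, the position $\tau$ is still uniform among $n'sa$ possibilities. So at least $0.9\,n'sa=\Omega(dn)$ exact queries are needed. Lemmas 7 and 8 conclude the proof. □

The last step could also be deduced from the general lower bound of [8].

### 5.3 Checking that the candidates are incomparable

In the next construction, the witness of incomparability for a pair of items consists of two hidden bits. Overlooking both leaves no indication of where to search. Moreover, so many witnesses are overlooked that one cannot afford to search for all of them.

PROPOSITION 4. *If $k$ is large enough and $d\ge\sqrt k$, verification needs $\Omega(dk\log k)$ comparisons, even when $S=C$.*

PROOF. Let $d'=d-2$, $r=\lfloor k^{1/4}/2\rfloor$ and $g=\lfloor k/(2r)\rfloor$. Then $r^2\le d'/2$ and $gr=\Omega(k)$.

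*The instance.* There are $g$ groups. Group $j$ has lower items $u_{j,a}$ and upper items $w_{j,a}$, for $1\le a\le r$. Their last two coordinates are

$$u_{j,a}:\ (3rj+a,\,-3rj-a),\qquad w_{j,a}:\ (3rj+r+a,\,-3rj+r-a).$$

In these two dimensions, each lower item is below the upper items of its group, and all other pairs are incomparable.

Each item has one unknown bit in each of the first $d'$ dimensions. A lower item has value 2 if its bit is one, and 0 otherwise. An upper item has value 1 if its bit is one, and 3 otherwise. Thus $S=C$ is an antichain exactly when every lower–upper pair within a group has a dimension in which both bits are one.

*The distribution.* Independently in each group, assign distinct dimensions to the $r^2$ lower–upper pairs, uniformly at random. The token of a pair consists of the bits of its two items in its dimension. Let $y$ be the union of these $B=gr^2$ tokens. Then $y$ gives an antichain, and $x=y\setminus\tau$ does not.

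Take $c=2$ and $t=\lfloor\frac14\log r\rfloor=\Omega(\log k)$, so that $\rho r\ge\sqrt r$. By Lemma 9, a masked algorithm with $q$ exact queries reaches $\tau$ with probability at least $0.9$.

*Finding $\tau$.* Let $\theta=d'/100$. Call an item *heavy* if more than $\theta$ queries are made to its bits in the run on $y$. Let $u,w$ be the items of $\tau$. Since the runs coincide until $\tau$ is queried, querying $\tau$ implies one of two events:

* (A) in the run on $x$, a position of $\tau$ is among the first $\lfloor\theta\rfloor$ queries to $u$ or the first $\lfloor\theta\rfloor$ queries to $w$;
* (B) $u$ or $w$ is heavy.

The input $x$ determines $u$ and $w$. Given $x$ and the run on $x$, the dimension of $\tau$ is uniform among $d'-r^2+1\ge d'/2$ possibilities. Hence $\Pr(\mathrm A)\le4\theta/d'=0.04$.

There are at most $q/\theta$ heavy items, and they are determined by $y$, $H$ and the coins. Let $\Delta(H)$ be the largest number of tokens contained in $H$ that involve one same item. By (3),

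$$\Pr(\mathrm B)\le\frac q\theta\cdot\frac{\mathbb E[\Delta(H)]}{\rho B},$$

where the expectation is over the usual mask. Under that mask, the number of fully masked tokens of an item is binomial with parameters $r$ and $\rho$. By the Chernoff bound, it exceeds $2\rho r$ with probability at most $e^{-\sqrt r/3}$. For large $k$ this gives

$$\mathbb E[\Delta(H)]\le2\rho r+rk\,e^{-\sqrt r/3}\le3\rho r .$$

It follows that $0.9\le0.04+3q/(\theta gr)$, so $q=\Omega(dk)$. Lemmas 7 and 8 conclude the proof. □

### 5.4 Checking versus computing

PROOF OF THEOREM 1. The upper bound is Theorem 3. The bound $\Omega(dn\log\frac1\delta)$ always holds, and matches it when $k$ is bounded. Let $k$ be large.

If $d<\sqrt k$, Proposition 2 gives $\Omega(dn\log k)$, which covers both $dk\log k$ and $dn\log\kappa$. If $d\ge\sqrt k$, Proposition 4 gives $\Omega(dk\log k)$. Propositions 2 and 3 then give $\Omega(dn\log\kappa)$, because $\kappa\le2\max(k/d,\log k)$. □

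PROOF OF COROLLARY 1. For fixed $\delta$, the complexity of verification divided by $dn\log k$ is $\Theta(k/n+\log\kappa/\log k)$. This gives the first claim.

An $\Omega(dn\log k)$ bound for computation appears in [5]. That construction restricts the parameters, so we give a short argument valid for all $d\ge\sqrt k$. Use the $n$ items of instance (2), and let $s=\lfloor\sqrt k/4\rfloor$. Let $y$ be a uniformly random set of $s+1$ ones, in distinct items and distinct dimensions, each forming a token.

The skyline has $s+2\le k$ items on $y$, and $s+1$ items on $x=y\setminus\tau$. Given $x$, the position of $\tau$ is uniform among $(n-1-s)(d-1-s)=\Omega(dn)$ possibilities. Lemmas 7–9 with $t=\lfloor\log((s+1)/100)\rfloor$ give the bound. □

REMARK 2. *The lower bounds do not depend on ties. Break all ties by a fixed priority that puts $C$ above the other items, and upper items above lower ones. This preserves the answers in all our constructions.*

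## 6. RELATED WORK

**Skylines.** Kirkpatrick and Seidel [12] gave output-sensitive algorithms for noiseless skylines, and an $\Omega(n\log k)$ lower bound. The closest results to ours are those of [6] and [5], discussed in the introduction. Algorithm 4 keeps the outline of the verifier in [6], which sorts the candidates and combines dominance tests through Newman's algorithm. Our dominance test and our treatment of wrongly sorted dimensions are new. Asymmetric sequential tests, and the use of two dimensions to isolate groups of items, already appear in [5]. Cheng et al. [2] identify Pareto sets from noisy duels without assuming transitivity. Their model therefore lacks the sorted lists that we exploit.

**Noisy decision trees.** Feige et al. [4] determined the complexity of OR, sorting and threshold functions. Kenyon and King [11] evaluate a DNF of width $w$ on $N$ variables with $O(N\log(w/\varepsilon))$ noisy queries, whereas Remark 1 depends on the number of terms. Gu, Li and Xu [7] refined the lower bound method of [4]. They later obtained a general bound from the degrees in the graph of single-bit changes that alter a function [8]. The function in Proposition 4 has $\Theta(dk)$ variables but sensitivity only $O(d+kr)$, which is why we use two-bit tokens and a separate search argument.

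**Lotteries over rankings.** Stable lotteries [3, 9] are distributions over sets of candidates that no single candidate beats for many voters. Charikar et al. [1] apply the minimax theorem to nonlinear functions of a candidate's rank in such a lottery. Lemma 3 is an instance of this technique, with the reciprocal of the prefix mass as payoff. We know of no earlier use of these lotteries to schedule noisy queries.

## 7. CONCLUSION AND FUTURE WORK

We determined the oracle complexity of skyline verification with noisy comparisons, up to constant factors. For constant tolerance, a candidate brings the cost to $o(\log k)$ per coordinate exactly when it is a vanishing fraction of the data and there are at least $k^{1-o(1)}$ criteria. The cost can then fall to $\Theta(\log\log k)$, and no further.

Our dominance test is highly sequential, and it would be useful to know whether the same saving is possible in few rounds. It is also randomized, and requires solving the convex program of Lemma 3, so a deterministic combinatorial version would be of interest. Finally, a rejected candidate may be wrong in only a few items. How does the cost of repairing it depend on their number?

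## Appendix

### Proof of Proposition 2

We place staircases in disjoint coordinate planes, as in the usual construction of complex unions of orthants (see, e.g., [10]). Let

$$\ell=\lfloor d/2\rfloor,\qquad m=\lfloor k/(2\ell)\rfloor\ge\lfloor k/d\rfloor\ge2,\qquad n'=\lfloor n/2\rfloor .$$

Pair the dimensions into $\ell$ planes. If a dimension is left over, all items are equal in it.

*The instance.* For $1\le j\le\ell$ and $1\le a\le m$, the candidate $c_{j,a}$ has coordinates $(a,-a)$ in plane $j$, and $(m+1,m+1)$ in every other plane. The candidates form an antichain of size at most $k/2$.

Given positions $z_{v,j}\in\{1,\dots,m\}$ and bits $\beta_{v,j}$, we add items $v=1,\dots,n'$. The coordinates of $v$ in plane $j$ are

$$\Big(z_{v,j}+\frac14-\frac{\beta_{v,j}}2,\ \ -z_{v,j}-\frac v{2n'}\Big).$$

Then $v\preceq c_{j,a}$ exactly when $a=z_{v,j}$ and $\beta_{v,j}=1$. Whatever the positions, $C$ is therefore the skyline if and only if

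$$f(\beta)=\bigwedge_{v}\bigvee_{j}\beta_{v,j}$$

is true.

*Few comparisons depend on the bits.* Take a verifier that makes at most $Q\ge1$ comparisons and errs with probability at most $0.01$. We evaluate $f$ with exact queries by drawing $z$ uniformly and simulating the verifier, noise included.

Call a comparison *close* if it compares two distinct items in some plane $j$, and these are either $v,v'$ with $z_{v,j}=z_{v',j}$, or $v,c_{j,a}$ with $z_{v,j}=a$. For a close comparison, we read the one or two bits involved. The true answer to any other comparison is determined by $z$.

Fix $\beta$ and the coins of the verifier. Record for each comparison its answer and whether it is close. There are at most $4^Q$ complete records. Each record determines the comparisons made, the bits read, and a system of equalities that $z$ must satisfy.

If a record reads $p$ distinct bits, its system involves $p$ variables, each equated to a constant or to another variable. A uniform $z$ satisfies such a system with probability at most $m^{-p/2}$. The probability of reading more than

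$$q=\frac{4Q+14}{\log m}$$

bits is thus at most $4^Qm^{-q/2}=2^{-7}<0.01$. By aborting in that case, we evaluate $f$ with at most $q$ exact queries and error probability at most $0.02$.

*Evaluating $f$ needs many bits.* We recall the standard argument. Let $y$ have a single one in each row $v$, in an independent uniform column. Obtain $x$ by erasing the one in a uniformly random row $v^*$. Since $f(x)\ne f(y)$, runs on $x$ and $y$ with the same coins query the erased position with probability at least $0.96$.

That position is among the first $\lfloor\ell/4\rfloor$ queries to row $v^*$ in the run on $x$ with probability at most $1/4$. The run on $y$ is independent of $v^*$, so it makes more than $\ell/4$ queries to row $v^*$ with probability at most $4q/(n'\ell)$. Querying the erased position implies one of these two events. Hence $q\ge n'\ell/6$.

We conclude that $4Q+14\ge\frac16n'\ell\log m$, and so $Q=\Omega(dn\log(k/d))$. □
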